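\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[A Short Proof for an ADP System of Traffic Flow]{An Approximate Dynamic Programming System for Traffic Flow:\\ A Short Proof of Existence and Uniqueness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{traffic flow, approximate dynamic programming, Kolmogorov equation, weak solutions, Galerkin method}

\begin{document}

\begin{abstract}
Vehicles on a ring road can learn a feedback control while they drive. Tirumalai and Baras model this by a gradient flow for finitely many weights, coupled through a bounded interaction kernel to a degenerate Kolmogorov equation for the traffic density. Their main theorem states that, for an initial density in $H^2$ satisfying the Neumann condition, the system has a unique weak solution continuous in $H^1$ on every finite time interval. We give a short, self-contained proof of this theorem, with the Neumann condition understood as a trace on the space-time boundary. One Galerkin approximation and one elementary inequality replace the semigroups, artificial viscosity and successive approximations of the original argument.
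\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Controlling highway traffic one vehicle at a time becomes intractable as the number of vehicles grows. Mean-field games \cite{LL} avoid this by letting a representative driver respond to the distribution of the others. They have been applied to traffic in \cite{CLM,TB0}, among other works.

In \cite{TB}, Tirumalai and Baras use approximate dynamic programming (ADP) to adapt such a control as the traffic evolves. This leads to an ODE-PDE system, whose unique solvability is their main result \cite[Theorem 1]{TB}. The proof occupies about twenty pages.

\textbf{Objective:} Prove the same theorem, with the same hypotheses and in the same class of solutions, by a short and elementary argument.

\textbf{Summary of problem.} The unknowns are the weights of an approximate value function and the density of vehicles in position and speed. The weights descend the gradient of a residual which depends on the density. The density solves a forward Kolmogorov equation whose drift depends on the weights. That equation diffuses only in the speed variable, and the speed limits give it a Neumann boundary condition.

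\textbf{Method of proof.} We project the density onto finitely many trigonometric modes, so that the whole coupled system becomes a single ODE. The missing diffusion in position does no harm. In each energy estimate, every term other than the dissipation either vanishes by periodicity or is paired with a derivative in speed, which the dissipation controls. The resulting inequality is used three times to bound the approximations in $H^2$, after which the Arzel\`a--Ascoli theorem gives a solution. A fourth use gives uniqueness.

Apart from Fourier series and the basic properties of Sobolev spaces, including Rellich's compact embedding $H^2\subset H^1$, we need only the Picard--Lindel\"of and Arzel\`a--Ascoli theorems and Gr\"onwall's inequality.

\textbf{Novelty and Contributions.} The model and the theorem are due to \cite{TB}, and our contribution is the proof. The only earlier proof we know of is the one given there. It adds a viscosity $n^{-1}\Delta$, obtains semigroups from the Lax--Milgram theorem, elliptic regularity and the Hille--Yosida theorem, and applies the theory of non-autonomous evolution systems. It then alternates between the ODE and the PDE, and extracts a limit with the Aubin--Lions--Simon theorem. None of these steps is needed here. We keep one observation from \cite{TB}, which we prove again: the residual has a bounded gradient in the weights.

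We also supply two arguments that are incomplete in \cite{TB}. In Step 4 there, the $H^2$ bound is read off from the graph norm of an operator whose ellipticity constant is $1/n$, so its uniformity in $n$ needs justification. In Step 7 there, the $H^1$ distance between two solutions is estimated by a pairing with one test function. Our Steps 2 and 4 replace these passages.

The techniques we use are classical. For Galerkin approximation in an eigenfunction basis, see \cite{Lions} and \cite[Section 7.1]{Evans}; the method is also mentioned, but not used, in \cite{TB}. Bounding solutions in a high norm and comparing them in a low norm is standard in fluid mechanics \cite[Chapter 3]{MB}. Using the equation to define a boundary trace is a device found in \cite{LM}. Closer to our equation, \cite{GT} treats the linear Kolmogorov equation, with speeds on a line or half-line, by Fourier series in position and the same cancellation of the transport term. A Galerkin method with Hermite functions for kinetic Fokker--Planck equations is developed in \cite{AHN}.

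\textbf{Summary.} We proceed in this order:
\begin{enumerate}
\item Recall the traffic model and the ADP system;
\item State the notion of weak solution and the theorem;
\item Bound the Galerkin approximations and pass to the limit;
\item Prove uniqueness.
\end{enumerate}

\textbf{Notation.} Let $\mathfrak L>0$ be the length of the road and $S=s_{max}>0$ the speed limit. Put $\mathbb T:=\mathbb R/\mathfrak L\mathbb Z$ and $Y:=\mathbb T\times[0,S]$, so that $\partial Y=\mathbb T\times\{0,S\}$. Points of $Y$ are written $y=(x,v)$, and the subscripts $t,x,v$ denote partial derivatives. The spaces $L^2=H^0$, $H^1$, $H^2$ consist of real functions on $Y$. The norm and inner product of $L^2$ are $\|\cdot\|$ and $\ip{\cdot}{\cdot}$, and $|\cdot|$ is the Euclidean (Frobenius) norm. Constants $C$ may change from line to line and may depend on the model, the initial data and the final time $T$. They never depend on $t$ or on the Galerkin index $n$.

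\section{Problem Formulation}

In the model of \cite{TB}, a vehicle at position $x$ travels with speed $v$. The speed is driven by a control $u$, a disturbance $w$ and a Brownian noise of strength $\sqrt{2\epsilon}$, and is reflected at $0$ and $S$. The inputs obey $|u|\le u_{max}$ and $|w|\le w_{max}$. Against a traffic density $\rho$, the vehicle pays the running cost
\[
\frac{u^2}{2}-\frac{w^2}{2\gamma^2}-\frac v\beta+(\Phi\rho)(x,v),
\qquad
(\Phi\rho)(x,v):=v\int_Y\phi(x,\xi)\rho(\xi,\eta)\,d\xi\,d\eta,
\]
discounted at rate $\alpha$. The pre-Hamiltonian at co-state $(p_1,p_2)$ is this cost plus $p_1v+p_2(u+w)$.

Throughout, $\epsilon,\alpha,\beta,\gamma,u_{max},w_{max}$ are positive constants, and $\phi$ is bounded and measurable. (In \cite{TB} it is bounded and continuous.) In particular, $\Phi$ is a bounded linear operator on $L^2$.

\section{Approximate Dynamic Programming}

Fix an integer $K\ge1$. We collect the two weight matrices into one vector $z=(A,B)\in Z:=\mathbb R^{K\times K}\times\mathbb R^{K\times K}$. The approximate value function is
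\[
V^z(x,v):=\sum_{i,j=0}^{K-1}\Big(A_{ij}\sin\frac{2\pi ix}{\mathfrak L}+B_{ij}\cos\frac{2\pi ix}{\mathfrak L}\Big)\cos\frac{2\pi jv}{S}.
\]
The smoothed control and disturbance, and the acceleration they produce, are
\[
\tilde u(p):=-u_{max}\tanh p,\qquad
\tilde w(p):=w_{max}\tanh(\gamma^2p),\qquad
b^z:=(\tilde u+\tilde w)(V^z_v).
\]
With these inputs, the residual of the Hamilton--Jacobi--Bellman--Isaacs equation is $F(z,\cdot)+\Phi\rho$, where
\begin{align*}
F(z,\cdot)&:=\alpha V^z+vV^z_x+\epsilon V^z_{vv}+h(V^z_v)-\frac v\beta,\\
h(p)&:=\frac{\tilde u(p)^2}{2}-\frac{\tilde w(p)^2}{2\gamma^2}+p\,\big(\tilde u(p)+\tilde w(p)\big).
\end{align*}
For a learning rate $\theta^{-1}>0$, set
\[
G(z,\rho):=-\theta^{-1}\nabla_z\|F(z,\cdot)+\Phi\rho\|^2,
\qquad
Q(z,\rho):=v\rho_x+(b^z\rho)_v .
\]
In this notation, the ADP system \cite[(18)]{TB} reads
\begin{equation}\label{adp}
\begin{aligned}
&\dot z=G(z,\rho), && z(0)=z_0=(A_0,B_0);\\
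&\rho_t=\epsilon\rho_{vv}-Q(z,\rho), && \rho(0)=\rho_0;\\
&\rho_v=0\ \text{ on }[0,T]\times\partial Y.
\end{aligned}
\end{equation}

\section{Theoretical Results}

Let $\mathbb H^p:=Z\times H^p$, and let
\[
D:=\{f\in H^2:\ f_v=0\text{ on }\partial Y\text{ in the trace sense}\},
\]
which is a closed subspace of $H^2$. The following is \cite[Definition 1]{TB}.

\begin{definition}
A pair $(z,\rho)\in C([0,T];\mathbb H^1)$ is a weak solution of \eqref{adp} if, for all $t\in[0,T]$ and $\psi\in C_c^\infty(\operatorname{int}Y)$,
\begin{gather}
z(t)=z_0+\int_0^tG(z,\rho)\,ds;\label{w1}\\
\ip{\rho(t)}{\psi}=\ip{\rho_0}{\psi}+\int_0^t\ip{\rho}{\epsilon\psi_{vv}+v\psi_x+b^z\psi_v}\,ds;\label{w2}\\
\rho_v=0\ \text{ almost everywhere on }[0,T]\times\partial Y.\label{w3}
\end{gather}
\end{definition}

The derivative of an arbitrary $H^1$ function has no boundary values, so \eqref{w3} needs an explanation, which \cite{TB} leaves implicit. The trace exists because of the equation. Put $R(t):=\int_0^t\rho\,ds$. Then \eqref{w2} says exactly that
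\begin{equation}\label{R1}
\epsilon R_{vv}(t)=\rho(t)-\rho_0+\int_0^tQ(z,\rho)\,ds
\end{equation}
as distributions on $\operatorname{int}Y$. Hence both $R_v$ and $R_{vv}$ lie in $C([0,T];L^2)$. So $R_v(t)$ has boundary values in $L^2(\partial Y)$, which are continuous in $t$ and vanish at $t=0$. Their distributional time derivative is the trace of $\rho_v=\partial_tR_v$ on $(0,T)\times\partial Y$. This trace is the distributional limit of $\rho_v(\cdot,\cdot,v)$ as $v\to0$ or $v\to S$, and it is the usual Sobolev trace when $\rho\in L^1(0,T;H^2)$. Condition \eqref{w3} asks that it be zero, which is equivalent to
\begin{equation}\label{R2}
R_v(t)=0\ \text{ on }\partial Y\ \text{ for all }t\in[0,T].
\end{equation}
No regularity beyond $C([0,T];H^1)$ is being assumed. See also Remark \ref{rem}.

\begin{theorem}\label{main}
Let $\rho_0\in D$, $A_0,B_0\in\mathbb R^{K\times K}$ and $0<T<\infty$. Then \eqref{adp} has exactly one weak solution $(z,\rho)\in C([0,T];\mathbb H^1)$. Moreover, $\rho(t)\in D$ for every $t\in[0,T]$, and $\sup_{t\le T}\|\rho(t)\|_{H^2}<\infty$.
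\end{theorem}

\begin{proof}
\textbf{Outline of proof.} Step 0 records the properties of the coefficients and the energy inequality. Steps 1 and 2 construct approximate solutions and bound them in $\mathbb H^0$ and $\mathbb H^2$. Step 3 takes the limit, and Step 4 proves uniqueness.

\medskip\noindent\textbf{Step 0. Preliminary Results.}

\begin{lemma}\label{coef}
The function $b^z(y)$ is smooth in $(z,y)$, vanishes for $y\in\partial Y$, and satisfies $|b^z|\le u_{max}+w_{max}$. The map $G$ is Lipschitz on bounded subsets of $\mathbb H^0$, and
\[
|G(z,\rho)|\le C(1+|z|+\|\rho\|).
\]
\end{lemma}

\begin{proof}
The claims about $b^z$ hold because $V^z_v=0$ on $\partial Y$, $\tanh0=0$ and $|\tanh|\le1$. Since $F$ is smooth and $Y$ is compact,
\[
G(z,\rho)=-2\theta^{-1}\int_Y\big(F(z,y)+\Phi\rho(y)\big)\nabla_zF(z,y)\,dy,
\]
and both factors of the integrand are Lipschitz maps from bounded subsets of $\mathbb H^0$ into $L^2$. So $G$ is Lipschitz on such sets. Finally, $h'$ is bounded, because $\tanh p$, $\operatorname{sech}^2p$ and $p\operatorname{sech}^2p$ are. As $V^z$ is linear in $z$, we get $|\nabla_zF|\le C$ and hence $|F|\le C(1+|z|)$. The growth bound follows.
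\end{proof}

For $f,\psi\in H^1$, define
\[
a(f,\psi):=-\epsilon\ip{f_v}{\psi_v}-\ip{vf_x}{\psi}.
\]

\begin{lemma}\label{energy}
For $f\in H^1$ and $g\in L^2$,
\[
a(f,f)+\ip{g}{f_v}=-\epsilon\|f_v\|^2+\ip{g}{f_v}\le\frac{\|g\|^2}{4\epsilon}.
\]
\end{lemma}

\begin{proof}
Periodicity gives $\ip{vf_x}{f}=\frac12\int_Y(vf^2)_x\,dy=0$. Now complete the square.
\end{proof}

\medskip\noindent\textbf{Step 1. Approximate Solutions.}

Let $X_n\subset D$ be the span of the functions
\[
\cos\frac{2\pi ix}{\mathfrak L}\cos\frac{\pi jv}{S},\qquad
\sin\frac{2\pi ix}{\mathfrak L}\cos\frac{\pi jv}{S},\qquad 0\le i,j\le n,
\]
and let $P_n$ be the orthogonal projection of $L^2$ onto $X_n$. Then $P_nf\to f$ for every $f\in L^2$. The space $X_n$ is invariant under $\partial_x$ and $\partial_v^2$, and every $f\in X_n$ has $f_v=f_{vvv}=0$ on $\partial Y$.

Consider the following ODE in the finite-dimensional space $Z\times X_n$:
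\begin{equation}\label{gal}
\dot z=G(z,\rho),\qquad \rho_t=\epsilon\rho_{vv}-P_nQ(z,\rho),\qquad (z,\rho)(0)=(z_0,P_n\rho_0).
\end{equation}
Its vector field is locally Lipschitz by Lemma \ref{coef}, so it has a maximal solution $(z^n,\rho^n)$. We omit the index $n$ until Step 3, and write $b=b^{z(t)}$. Since $\rho_v=b=0$ on $\partial Y$, integration by parts gives
\begin{equation}\label{test}
\ip{\rho_t}{\psi}=\ip{\epsilon\rho_{vv}-Q(z,\rho)}{\psi}=a(\rho,\psi)+\ip{b\rho}{\psi_v}\qquad(\psi\in X_n).
\end{equation}
Take $\psi=\rho$. By Lemma \ref{energy},
\begin{equation}\label{e0}
\frac12\frac{d}{dt}\|\rho\|^2\le\frac{\|b\rho\|^2}{4\epsilon}\le\frac{(u_{max}+w_{max})^2}{4\epsilon}\|\rho\|^2.
\end{equation}
Gr\"onwall's inequality gives $\|\rho\|\le C$ for as long as the solution exists in $[0,T]$. Then $|\dot z|\le C(1+|z|)$ by Lemma \ref{coef}, so $|z|\le C$ as well. The solution therefore exists on all of $[0,T]$. Since $b^z(y)$ is smooth and $z$ is bounded, we also have $\|b\|_{C^2(Y)}\le C$.

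\medskip\noindent\textbf{Step 2. Boundedness in $H^2$.}

Let $N(f):=\|f\|^2+\|f_{xx}\|^2+\|f_{vv}\|^2$. For $f\in X_n$, integration by parts gives
\begin{equation}\label{interp}
\|\nabla f\|^2=-\ip{f}{f_{xx}+f_{vv}},\qquad \|f_{xv}\|^2=\ip{f_{xx}}{f_{vv}},
\end{equation}
so $\|f\|_{H^2}^2\le CN(f)$. Because $\rho_0\in D$, we have for all $\psi\in X_n$
\[
\ip{\partial_v^2P_n\rho_0}{\psi}=\ip{\rho_0}{\psi_{vv}}=\ip{\partial_v^2\rho_0}{\psi}.
\]
Thus $\partial_v^2P_n\rho_0=P_n\partial_v^2\rho_0$. The same holds for $\partial_x^2$, and so $N(P_n\rho_0)\le N(\rho_0)$.

Take $\psi=\partial_x^4\rho$ in \eqref{test}, and integrate by parts twice in $x$. By Lemma \ref{energy} with $f=\rho_{xx}$,
\begin{equation}\label{ex}
\frac12\frac{d}{dt}\|\rho_{xx}\|^2=a(\rho_{xx},\rho_{xx})+\ip{(b\rho)_{xx}}{\rho_{xxv}}\le\frac{\|(b\rho)_{xx}\|^2}{4\epsilon}.
\end{equation}
Next take $\psi=\partial_v^4\rho$ in the first equality of \eqref{test}. Integrate by parts in $v$, twice on the left and once on the right. There are no boundary terms, since $\rho_{vvv}=\rho_{tv}=0$ on $\partial Y$. By Lemma \ref{energy} with $f=\rho_{vv}$,
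\begin{equation}\label{ev}
\frac12\frac{d}{dt}\|\rho_{vv}\|^2=-\epsilon\|\rho_{vvv}\|^2+\ip{Q_v}{\rho_{vvv}}\le\frac{\|Q_v\|^2}{4\epsilon},
\end{equation}
where $Q_v=\rho_x+v\rho_{xv}+(b\rho)_{vv}$.

The final bounds in \eqref{e0}, \eqref{ex} and \eqref{ev} involve at most two derivatives of $\rho$ and of $b$. Adding them gives
\[
\frac{d}{dt}N(\rho)\le C\|\rho\|_{H^2}^2\le CN(\rho).
\]
Gr\"onwall's inequality bounds $N(\rho)$, and then \eqref{gal} bounds the time derivatives:
\begin{equation}\label{bound}
|z|+\|\rho\|_{H^2}+|\dot z|+\|\rho_t\|\le C\quad\text{on }[0,T].
\end{equation}

\medskip\noindent\textbf{Step 3. Existence.}

Apply the first identity in \eqref{interp} to $f=\rho^n(t)-\rho^n(s)$. Together with \eqref{bound}, it yields
\[
\|(z^n,\rho^n)(t)-(z^n,\rho^n)(s)\|_{\mathbb H^1}^2\le C|t-s|.
\]
So the approximate solutions are equicontinuous in $\mathbb H^1$. Their values lie in a fixed ball of $\mathbb H^2$, which is relatively compact in $\mathbb H^1$ by Rellich's theorem. By the Arzel\`a--Ascoli theorem, a subsequence converges in $C([0,T];\mathbb H^1)$ to some $(z,\rho)$. Along it, $G(z^n,\rho^n)\to G(z,\rho)$ in $Z$ and $Q(z^n,\rho^n)\to Q(z,\rho)$ in $L^2$, uniformly in $t$, by Lemma \ref{coef}. In particular, \eqref{w1} holds.

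Fix $t$. The functions $\rho^n(t)$ and $R^n(t):=\int_0^t\rho^n\,ds$ belong to $D$, are bounded in $H^2$, and converge in $H^1$ to $\rho(t)$ and $R(t)$. Hence they converge weakly in $H^2$. A closed subspace is weakly closed, so $\rho(t),R(t)\in D$, and $\|\rho(t)\|_{H^2}\le C$. This proves \eqref{R2} and the last sentence of the theorem. Finally, integrating \eqref{gal} gives
\[
\epsilon R^n_{vv}(t)=\rho^n(t)-P_n\rho_0+P_n\int_0^tQ(z^n,\rho^n)\,ds,
\]
whose weak limit in $L^2$ is \eqref{R1}. Thus $(z,\rho)$ is a weak solution.

\medskip\noindent\textbf{Step 4. Uniqueness.}

Let $(z,\rho)$ be any weak solution. Multiply \eqref{R1} by $\psi\in H^1$ and integrate by parts in $v$, using \eqref{R2} and $b^z|_{\partial Y}=0$. This gives
\begin{equation}\label{var}
\ip{\rho(t)-\rho_0}{\psi}=\int_0^t\big[a(\rho,\psi)+\ip{b^z\rho}{\psi_v}\big]\,ds\qquad(\psi\in H^1).
\end{equation}
Let $(\bar z,\bar\rho)$ be a second weak solution with the same data, and put
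\[
\zeta:=z-\bar z,\qquad r:=\rho-\bar\rho,\qquad g:=b^z\rho-b^{\bar z}\bar\rho=b^zr+(b^z-b^{\bar z})\bar\rho .
\]
Both solutions are bounded in $\mathbb H^0$. So Lemma \ref{coef} gives, with $C$ now depending on these bounds,
\[
|\dot\zeta|+\|g\|\le C(|\zeta|+\|r\|).
\]
Fix $t,t'\in[0,T]$ and take $\psi=r(t)+r(t')$ in \eqref{var}, for both solutions and at both times. Subtracting,
\[
\|r(t')\|^2-\|r(t)\|^2=\int_t^{t'}\big[a(r(s),\psi)+\ip{g(s)}{\psi_v}\big]\,ds.
\]
Since $r$ is continuous in $H^1$ and $g$ is continuous in $L^2$, we may divide by $t'-t$ and let $t'\to t$. By Lemma \ref{energy},
\[
\frac12\frac{d}{dt}\|r\|^2=a(r,r)+\ip{g}{r_v}\le\frac{\|g\|^2}{4\epsilon}.
\]
Therefore $\frac{d}{dt}(|\zeta|^2+\|r\|^2)\le C(|\zeta|^2+\|r\|^2)$. As $\zeta(0)=0$ and $r(0)=0$, Gr\"onwall's inequality shows that the two solutions coincide.
\end{proof}

The following remark is not used in the proof. It explains why \eqref{w3} is read as a trace on $(0,T)\times\partial Y$ as a whole.

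\begin{remark}\label{rem}
If \eqref{w3} only required that $\rho(t)\in D$ for almost every $t$, uniqueness would be false. Take $K=1$, so that $b^z=0$, and take $\rho_0=0$. One solution has $\rho=0$. To build another, let
\[
k(t,v):=\frac1S\sum_{j\in\mathbb Z}e^{-\epsilon(\pi j/S)^2t}\cos\frac{\pi jv}{S},\qquad 0<t\le T.
\]
Then $k_t=\epsilon k_{vv}$, $\|k(t)\|_{H^1}\le Ct^{-3/4}$, and $k(t)\to0$ in distributions on $\operatorname{int}Y$ as $t\to0$. Let $\mu$ be the natural probability measure on a self-similar Cantor set $\Gamma\subset(0,T)$ of dimension $4/5$, so that $\mu(I)\le C|I|^{4/5}$ for all intervals $I$. Put
\[
\rho(t):=\int_{[0,t)}k(t-s)\,d\mu(s).
\]
A dyadic decomposition shows that the range $t-s<\delta$ contributes $O(\delta^{1/20})$ in $H^1$, uniformly in $t$. So $\rho\in C([0,T];H^1)$. It satisfies \eqref{w2} by Fubini's theorem, and \eqref{w1} can be solved for $z$ by Lemma \ref{coef}. Moreover, $\rho(t)\in D$ for all $t$ outside the null set $\Gamma$. Yet $\int_Y\rho(T)\,dy=\mathfrak L$. Mass has entered through $v=0$ at the times in $\Gamma$, which is what \eqref{R2} forbids.
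\end{remark}

\section{Conclusion}

We have proved the existence and uniqueness theorem of \cite{TB}, for initial densities in $D$ and any finite horizon, from a Galerkin approximation and Lemma \ref{energy}. The specific value function and learning rule enter only through Lemma \ref{coef}, so the proof applies unchanged to any drift $b^z$ and vector field $G$ with the properties listed there.

Our constants depend on $K$, $T$ and $\epsilon$. The argument therefore does not address the stability of the weights over long times, or convergence to the mean-field game as $K\to\infty$. Both questions are left open in \cite{TB}.

\end{document}
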